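# The Price of Assignment Churning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the following question: how much distance does a fleet lose by re-solving a linear assignment problem from new, noisy measurements at every step? For $N$ vehicles, independent Gaussian errors of standard deviation $\sigma$, and targets that can be served from distance $\rho$, we prove that there is a threshold at $\rho\asymp\sigma\sqrt N$. Above it, from every initial configuration, the expected excess over the optimal distance grows at most logarithmically with the diameter of the mission and the rate of reassignment. Below it, the excess can be proportional to the diameter. If vehicles never leave the assignment, $\sigma\sqrt N$ is also the order of the greatest distance from the targets at which a vehicle can be held in deadlock. The upper bounds rest on a reverse isolation inequality: a noisy optimum can fluctuate only if it is often nearly tied.

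## I. Introduction

A common way to guide several vehicles to several targets is to measure all vehicle-to-target distances, solve the linear assignment problem (LAP), move, and repeat. With exact measurements this policy is optimal. With noisy measurements the assignment may change at every step, and vehicles spend distance moving towards targets that they will never serve.

This behaviour is called *churning*. Proposed remedies include filtering the assignments and penalizing changes to them [2], [3]. These remedies modify the objective, so they may give up optimality in order to avoid a loss whose size is unknown.

Sensitivity analysis offers a remedy that leaves the objective intact. Liu and Shell [4] use tolerance intervals to assess an assignment under uncertainty. Michael, Wood, Manzie and Shames [1] construct intervals within which all weights may vary at once, and stop reassigning when the error bounds fit inside them. That test does not say when it will be passed, or how much is lost in the meantime. Isolation lemmas [5], [6] and Friedlander's smoothed analysis of the stability radius [7] show that noise makes near-ties unlikely. They concern a single instance, whereas in guidance each noisy decision determines the next instance. We know of no earlier bound on the distance lost in this closed loop.

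The contribution of this work is to determine, up to a constant factor, the noise level at which churning becomes persistent. Let $D$ be the diameter of the mission, $h$ the small distance travelled between reassignments, $L$ the total distance travelled, and $\mathrm{OPT}$ the optimal cost for the true initial distances.

- If $\rho\ge C\sigma\sqrt N$, then from every configuration
$$\mathbb E L\le \mathrm{OPT}+O\big(N\rho+\sigma N^{5/2}\log(ND/h)\big).$$
- If $\rho\le c\sigma\sqrt N$, with $N$ and $D$ large, there are planar configurations with $\mathbb EL\ge \mathrm{OPT}+D/5$. One vehicle wanders between three nearby targets for a constant fraction of the mission, although the errors are far smaller than every distance involved.
- If vehicles that have arrived stay in the assignment, a deadlock can hold a vehicle at distance $c\sigma\sqrt N$ from all targets. In the plane it can never hold one farther away than $2\sigma\sqrt N$.

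The upper bound starts from an observation in [1]: raising the weights of unassigned edges preserves optimality. A step along an assignment has this effect, so it makes that assignment more probable. We show that distance is lost only in proportion to this gain in log-probability. The total gain is limited by the information that the final positions can hold, together with the contraction of volume as vehicles approach targets.

Several tools come from elsewhere. The smoothed optimal value and its derivatives are standard in the study of perturbed optimizers [8], [9]. The proof of Theorem 1 adapts the gradient estimate behind Ledoux's semigroup approach to Gaussian isoperimetry [10], in the stochastic form used by Eldan [11]. The time reversal in Proposition 3 is modelled on integral fluctuation theorems [12], and the use of volume growth to prove convergence is in the spirit of Rantzer [13].

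Section II defines the policy. Section III proves the reverse isolation inequality, and Section IV uses it to bound the distance. Section V gives the matching construction. Section VI treats deadlock, and Section VII concludes.

## II. Problem Formulation

An assignment of $n$ vehicles to $n$ targets is a permutation matrix $\Pi=(\pi_{ij})$. Its cost under weights $W$ is $\langle W,\Pi\rangle=\sum w_{ij}\pi_{ij}$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, so that $|\Pi|=\sqrt n$.

There are $N\ge2$ vehicles at positions $x_i\in\mathbb R^d$ and $N$ fixed targets $y_j\in\mathbb R^d$, where $d\ge2$. Initially all these points lie in a set of diameter at most $D$. The true weights $W(x)$ are $w_{ij}=|x_i-y_j|$, and $u_{ij}$ is the unit vector from $x_i$ towards $y_j$. The letters $C,c$ denote positive constants that depend only on $d$ and may change from line to line.

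**Definition 1.** The *reassignment policy* starts with all vehicles and targets active and repeats the following step.

1. While some active vehicle is within distance $\rho$ of some active target, retire one such pair, chosen by a fixed rule. Stop if nothing is active.
2. For all active $i,j$, measure $w_{ij}+\sigma\xi_{ij}$, where the $\xi_{ij}$ are new independent standard Gaussians.
3. Solve the LAP for the measured weights, and move each active vehicle a distance $h$ towards its assigned target.

Let $L$ be the total distance travelled and $\mathrm{OPT}$ the optimal cost for the true initial weights. Every way of serving the targets requires distance at least $\mathrm{OPT}-N\rho$. Our interest is in frequent reassignment, so we assume
$$\rho\le D,\qquad h\le\min\Big\{\frac\rho8,\ \frac{\sigma}{N^2\Lambda}\Big\},\qquad\text{where }\Lambda:=\log\frac{ND}{h}.\tag{1}$$
In particular $e^\Lambda\ge8N$, and the vehicles stay in the convex hull of the initial points.

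**Problem.** Determine the values of $\rho$ and $\sigma$ for which the excess $\mathbb EL-\mathrm{OPT}$ remains small, from every initial configuration, as $D$ grows and $h$ shrinks.

A bound on the size of the errors would not be enough, which is why we assume that they are random.

**Example 1.** Place two vehicles at the midpoint of two distant targets. After one step the opposite assignment costs $4h$ more than the current one. An adversary who may change each weight by slightly more than $h$ can make it optimal and return both vehicles to the midpoint. Repeating this gives $L=\infty$.

## III. Fluctuation Bound

We first consider a single $n\times n$ instance. Let $\widehat\Pi$ be the almost surely unique optimum for $W+\sigma\xi$, and define
$$F(W)=\mathbb E\min_\Pi\langle W+\sigma\xi,\Pi\rangle,\qquad p_\Pi(W)=\mathbb P(\widehat\Pi=\Pi),\qquad H(W)=-\nabla^2F(W).$$
The function $F$ is smooth and concave, and $\nabla F=\mathbb E\widehat\Pi$.

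Let $\mathcal K_\Pi$ be the polyhedral cone of weights for which $\Pi$ is optimal, and let $\varphi$ be the density of $\sigma\xi$. For $\Pi\ne\Pi'$ define the *tie density*
$$\tau_{\Pi\Pi'}(W)=\frac1{|\Pi-\Pi'|}\int_{\mathcal K_\Pi\cap\mathcal K_{\Pi'}}\varphi(Y-W)\,dS(Y),$$
where $dS$ is $(n^2-1)$-dimensional measure. No three assignments are collinear, so each facet of $\mathcal K_\Pi$ corresponds to a single $\Pi'$, and its inward normal is parallel to $\Pi'-\Pi$. The divergence theorem gives
$$\nabla p_\Pi=\sum_{\Pi'\neq\Pi}\tau_{\Pi\Pi'}(\Pi'-\Pi).\tag{2}$$
Differentiating $\nabla F=\sum p_\Pi\Pi$, with matrices regarded as vectors, we obtain
$$H=\frac12\sum_{\Pi\ne\Pi'}\tau_{\Pi\Pi'}(\Pi-\Pi')(\Pi-\Pi')^{\top}.\tag{3}$$
Here and below, sums over pairs are over ordered pairs.

An isolation lemma bounds tie densities from above. The next theorem bounds them from below, in every direction at once.

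**Theorem 1.** For every $W$,
$$\operatorname{Cov}(\widehat\Pi)\preceq2\sigma\sqrt n\;H(W).$$

*Proof.* Write $F^{(s)}$ and $H^{(s)}$ for the same objects at noise level $s>0$. For a unit vector $v$, Gaussian integration by parts at that noise level gives
$$0\le v^\top H^{(s)}v=-\frac1s\,\mathbb E\big[\langle v,\widehat\Pi\rangle\langle v,\xi\rangle\big]\le\frac{\sqrt n}{s}.$$
Hence $(H^{(s)})^2\preceq(\sqrt n/s)H^{(s)}$ at every point.

Realize $\xi$ as $B_1$ for a standard Brownian motion $B$, and put $s_t=\sigma\sqrt{1-t}$. The bounded martingale
$$M_t=\mathbb E[\widehat\Pi\mid B_t]=\nabla F^{(s_t)}(W+\sigma B_t)$$
satisfies $dM_t=-\sigma H_t\,dB_t$ by Itô's formula, where $H_t=H^{(s_t)}(W+\sigma B_t)$. Differentiation commutes with Gaussian convolution, so $\mathbb EH_t=H(W)$ for $t<1$. The Itô isometry now gives
$$\operatorname{Cov}(\widehat\Pi)=\sigma^2\int_0^1\mathbb EH_t^2\,dt\preceq\sigma\sqrt n\int_0^1\frac{dt}{\sqrt{1-t}}\;H(W)=2\sigma\sqrt n\,H(W).\qquad\blacksquare$$

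**Example 2.** Let the weights vanish on a single cycle of length $2n$, and let all other weights tend to infinity. Two assignments remain. If $v$ is their difference, the covariance tends to $vv^\top/4$. The matrix $H$ tends to $\tau vv^\top$, where $\tau$ is the density at zero of a centred Gaussian with variance $2n\sigma^2$. Thus the factor $\sigma\sqrt n$ has the correct order.

We also need to know that these quantities change slowly with $W$.

**Proposition 1.** Let $q$ be $p_\Pi$, or a function $\sigma\tau_{\Pi\Pi'}$ that is not identically zero. Then $0<q\le1$, and $\sqrt{\log(1/q)}$ is Lipschitz with constant $1/\sigma$. Moreover, $(\sigma\tau_{\Pi\Pi'})^2\le p_\Pi$.

*Proof.* The integral of $\varphi$ over a hyperplane is at most $1/\sigma$, so $q\le1$. Put $g=-\log q\ge0$. Since $q$ is the convolution of $\varphi$ with a positive measure, $\nabla^2g$ is $\sigma^{-2}I$ minus a positive multiple of a covariance matrix. Therefore
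$$0\le g(W-\sigma^2\nabla g)\le g(W)-\tfrac12\sigma^2|\nabla g|^2.$$
Thus $|\nabla g|\le\sqrt{2g}/\sigma$, which proves the Lipschitz bound.

Now take $q=p_\Pi$ and an edge of $\Pi'$ that is not in $\Pi$. By (2), the entry of $\nabla p_\Pi$ at this edge is at least $\tau_{\Pi\Pi'}$. Hence $\sigma\tau_{\Pi\Pi'}\le e^{-g}\sqrt{2g}\le e^{-g/2}$. ∎

## IV. Distance Bound

Consider one step with $n$ active vehicles at positions $x$, all farther than $\rho$ from every active target. Let $u_\Pi\in\mathbb R^{dn}$ list their headings under $\Pi$, so that they would move to $x^\Pi=x+hu_\Pi$. We abbreviate $F(W(x))$ to $F(x)$ and $p_\Pi(W(x))$ to $p_\Pi(x)$. Define
$$V=\sum_{\Pi,\Pi'}p_\Pi(x)p_{\Pi'}(x)\,|u_\Pi-u_{\Pi'}|^2,\qquad J=\sum_\Pi p_\Pi(x)\log\frac{p_\Pi(x^\Pi)}{p_\Pi(x)}.$$
The first quantity measures how much the headings fluctuate. The second is the mean gain in log-probability that an assignment receives from being followed.

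**Proposition 2.** We have $p_\Pi(x^\Pi)\ge p_\Pi(x)$ for every $\Pi$, and
$$\mathbb EF(x^{\widehat\Pi})\le F(x)-nh+hV,\tag{4}$$
$$hV\le C\sigma\sqrt N\,J+he^{-\Lambda}.\tag{5}$$

*Proof.* Let $W=W(x)$. Define $\Delta^\Pi$ by
$$\delta_{ij}=|x_i^\Pi-y_j|-|x_i-y_j|+h\in[0,2h].$$
The weights at $x^\Pi$ are $W+\Delta^\Pi$ with $h$ subtracted from every entry. That subtraction lowers $F$ by $nh$ and does not change any probability.

Let $r$ and $r'$ be the distances from vehicle $i$ to $y_j$ before and after a step with heading $u$. Then
$$r'^2-(r-h)^2=rh|u-u_{ij}|^2,\qquad r\le r'+r-h\le2r.$$
So $\frac h2|u-u_{ij}|^2\le\delta_{ij}\le h|u-u_{ij}|^2$. Summing over the edges of $\Pi'$ gives
$$\tfrac h2|u_\Pi-u_{\Pi'}|^2\le\langle\Delta^\Pi,\Pi'\rangle\le h|u_\Pi-u_{\Pi'}|^2.\tag{6}$$
In particular, $\Delta^\Pi$ is nonnegative and vanishes on $\Pi$. It therefore preserves the optimality of $\Pi$ for each realization of the noise, which proves the first claim.

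Concavity gives $F(W+\Delta^\Pi)\le F(W)+\sum_{\Pi'}p_{\Pi'}(W)\langle\Delta^\Pi,\Pi'\rangle$. Averaging over $\Pi$ and using (6) proves (4).

For (5), integrate (2) along the segment from $W$ to $W+\Delta^\Pi$:
$$J=\sum_{\Pi\ne\Pi'}\langle\Delta^\Pi,\Pi'\rangle\int_0^1\tau_{\Pi\Pi'}(W+t\Delta^\Pi)\,\frac{p_\Pi(W)}{p_\Pi(W+t\Delta^\Pi)}\,dt.\tag{7}$$
Every term is nonnegative. Call a pair *typical* if $\sigma\tau_{\Pi\Pi'}(W)\ge e^{-5N\Lambda}$. For such a pair, Proposition 1 gives $p_\Pi(W)\ge e^{-10N\Lambda}$. By (1),
$$|\Delta^\Pi|/\sigma\le2hN/\sigma\le2/(N\Lambda).$$
The Lipschitz bound then shows that $\log\tau_{\Pi\Pi'}$ and $\log p_\Pi$ change by at most an absolute constant along the segment. From (6) and (7),
$$J\ge ch\sum_{\text{typical}}\tau_{\Pi\Pi'}(W)\,|u_\Pi-u_{\Pi'}|^2.$$

The map $\Pi\mapsto u_\Pi$ is linear, and $V=2\operatorname{tr}\operatorname{Cov}(u_{\widehat\Pi})$. Theorem 1 and (3) therefore give
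$$V\le2\sigma\sqrt N\sum_{\Pi\ne\Pi'}\tau_{\Pi\Pi'}(W)\,|u_\Pi-u_{\Pi'}|^2.$$
The pairs that are not typical contribute at most $8N^{3/2}(N!)^2e^{-5N\Lambda}\le e^{-\Lambda}$ to the right side. This proves (5). ∎

It remains to bound the sum of the gains over a run. We truncate the run after $K$ steps, and obtain bounds that do not depend on $K$. Let $T\le K$ be the number of steps taken, and for now let $L$ denote the distance travelled in them. Write $x^k,\Pi_k,V_k,J_k$ for the quantities at step $k$. Let $r_i^k>\rho$ be the distance from vehicle $i$ to its assigned target, and set
$$Z=\sum_{k<T}\ \sum_{i\text{ active}}\frac h{r_i^k}.$$

**Proposition 3.** The total gain satisfies
$$\mathbb E\sum_{k<T}J_k\le C\big(N\Lambda+N\log(\mathbb ET+2)+\mathbb EZ\big)+\frac{3e^{-\Lambda}}{\sigma\sqrt N}\,\mathbb EL.$$

*Proof.* A history $\omega=(\Pi_0,\dots,\Pi_{T-1})$ determines the run. Its probability is $\prod_kp_{\Pi_k}(x^k)$. Throughout the proof, $p_{\Pi_k}$ is computed with the vehicles and targets that are active in step $k$.

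The *schedule* $S$ of a history records, for each of the $2N$ vehicles and targets, the number $t$ of steps in which it took part. It determines $T$ and all the active sets. Give it the weight
$$\lambda(S)=\prod\frac1{(t+1)(t+2)}.$$
Then $\sum_S\lambda(S)\le1$ and $\log(1/\lambda(S))\le4N\log(T+2)$.

*A shadow run.* Put $b=he^{-4\Lambda}$. Let $z^0$ be uniform on the product $Q$ of the balls of radius $b$ about the points $x_i^0$, independently of the run. Let $z^k$ follow the same assignments and schedule as $x^k$.

On $\{|z-y|>h\}$, the map $z\mapsto z+h(y-z)/|y-z|$ is injective and has Jacobian $(1-h/|z-y|)^{d-1}$. It is also nonexpansive, being the proximal map of $h|\cdot-y|$. Thus $|z_i^k-x_i^k|\le b$ at all times. The map $\Psi_\omega:z^0\mapsto z^T$ is injective on $Q$, and its Jacobian $\mathcal J_\omega$ satisfies
$$\log(1/\mathcal J_\omega)\le4dZ.$$

*Reversal.* Fix a schedule $S$ and an endpoint $z^T$. Generate assignments backwards: given $z^{k+1}$, draw $\Pi_k$ with probability $p_{\Pi_k}(z^{k+1})$, and obtain $z^k$ by moving each active vehicle a distance $h$ directly away from its assigned target. Abandon the procedure if a direction is undefined. The outcomes have total probability at most one, so
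$$\sum_{\omega\text{ with schedule }S}\mathbf 1\{z^T\in\Psi_\omega(Q)\}\prod_{k<T}p_{\Pi_k}(z^{k+1})\le1.$$

Integrate over $z^T$ in the product of the balls of radius $2D$ about the $x_i^0$, which contains every $\Psi_\omega(Q)$. Change variables to $z^0$, divide by the volume of $Q$, and sum over $S$ with weights $\lambda(S)$. The result is
$$\mathbb E\Big[\lambda(S)\,\mathcal J_\omega\prod_{k<T}\frac{p_{\Pi_k}(z^{k+1})}{p_{\Pi_k}(x^k)}\Big]\le\Big(\frac{2D}b\Big)^{dN}\le e^{5dN\Lambda}.$$
Jensen's inequality gives
$$\mathbb E\sum_{k<T}\log\frac{p_{\Pi_k}(z^{k+1})}{p_{\Pi_k}(x^k)}\le5dN\Lambda+4N\log(\mathbb ET+2)+4d\,\mathbb EZ.\tag{8}$$

*Removing the shadow.* Let $g=-\log p_{\Pi_k}(x^{k+1})$. By Proposition 2, $g\le-\log p_{\Pi_k}(x^k)$. Its conditional mean given the past is therefore at most $\log N!\le N^2$.

The weight matrices at $z^{k+1}$ and $x^{k+1}$ differ in norm by at most $Nb$. Proposition 1 gives
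$$-\log p_{\Pi_k}(z^{k+1})\le(\sqrt g+Nb/\sigma)^2.$$
Replacing $z^{k+1}$ by $x^{k+1}$ in (8) thus adds at most
$$\frac{3N^2b}{\sigma}\le\frac{3he^{-\Lambda}}{\sigma\sqrt N}$$
per step in conditional expectation. After the replacement, the left side of (8) is $\mathbb E\sum J_k$. Since $hT\le L$, the proposition follows. ∎

**Theorem 2.** There are constants $C_0,C$, depending only on $d$, with the following property. If (1) holds and $\rho\ge C_0\sigma\sqrt N$, then from every initial configuration the reassignment policy satisfies
$$\mathbb EL\le\mathrm{OPT}+3N\rho+C\sigma\sqrt N\Big(N\Lambda+\min\Big\{N^2\Lambda,\ \frac{\mathrm{OPT}}\rho\Big\}\Big).$$

*Proof.* Work with the truncated run, and let $X=h\,\mathbb E\sum_{k<T}V_k<\infty$. Let $\mathrm{OPT}_T$ be the true optimal cost for the vehicles and targets still active at the end.

*The distance in terms of $X$.* We have $\mathbb E\max|\xi_{ij}|\le\sqrt{2\log(2N^2)}\le2\sqrt N$. Taking $C_0\ge6$ ensures that $3\sigma\,\mathbb E\max|\xi_{ij}|\le\rho$. In particular, $F$ always lies between the true optimal cost minus $N\rho$ and the true optimal cost.

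Retiring a pair $(i,j)$ raises $F$ by at most $2\rho$. To see this, take the noisy optimum. If it contains $(i,j)$, delete that edge. Otherwise replace its edges $(i,j')$ and $(i',j)$ by $(i',j')$. By the triangle inequality, the noisy cost rises by at most $\rho+3\sigma\max|\xi_{ij}|$.

Summing (4) over the run and accounting for at most $N$ retirements gives
$$\mathbb EL+\mathbb E\,\mathrm{OPT}_T\le\mathrm{OPT}+3N\rho+X.\tag{9}$$

*Two bounds on $Z$.* First, $Z\le L/\rho$, so (9) gives
$$\mathbb EZ\le\mathrm{OPT}/\rho+3N+X/\rho.\tag{10}$$

For the second bound, let $e_i$ be the distance travelled by vehicle $i$ minus $|x_i^T-x_i^0|$. Since
$$\mathrm{OPT}\le\sum_i|x_i^T-x_i^0|+N\rho+\mathrm{OPT}_T,$$
inequality (9) gives $\mathbb E\sum_ie_i\le X+4N\rho$.

Project the path of vehicle $i$ onto the direction of $x_i^T-x_i^0$, chosen arbitrarily if this vector is zero. Let $m_k$ be the running maximum of the projection. Over the steps of this vehicle, the numbers $h-(m_{k+1}-m_k)$ are nonnegative and sum to at most $e_i$.

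Fix $s\ge\rho$. If step $k$ starts within distance $s$ of a target, then $(m_k,m_{k+1}]$ lies in an interval of length $2s+h$ determined by that target. The intervals $(m_k,m_{k+1}]$ are disjoint, so
$$h\,\#\{k:r_i^k\le s\}\le e_i+3Ns.$$
The left side is also at most $e_i+D$. Integrate against $s^{-2}ds$, using the first bound on $[\rho,D]$ and the second on $[D,\infty)$. This gives
$$\sum_k\frac h{r_i^k}\le\frac{e_i}\rho+3N\log\frac D\rho+1.$$
Summing over the vehicles,
$$\mathbb EZ\le CN^2\Lambda+X/\rho.\tag{11}$$

*Conclusion.* By (5) and Proposition 3,
$$X\le C\sigma\sqrt N\big(N\Lambda+N\log(\mathbb ET+2)+\mathbb EZ\big)+Ce^{-\Lambda}\mathbb EL.$$
By (9), $h\,\mathbb ET\le\mathbb EL\le4ND+X$. It follows that
$$\log(\mathbb ET+2)\le2\Lambda+\frac X{N\rho},\qquad e^{-\Lambda}\mathbb EL\le4\sigma+\frac{\sigma X}\rho.$$
Together with (10) and (11), these give
$$X\le C\sigma\sqrt N\Big(N\Lambda+\min\Big\{N^2\Lambda,\frac{\mathrm{OPT}}\rho\Big\}\Big)+\frac{C\sigma\sqrt N}{\rho}X,$$
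where $C$ does not depend on $C_0$. For $C_0\ge2C$, the last term is at most $X/2$. Substitute the resulting bound on $X$ in (9), and let $K\to\infty$ by monotone convergence. ∎

The first term of the minimum gives an excess that is logarithmic in $D/h$. The second gives a competitive ratio of $1+O(\sigma\sqrt N/\rho)$, with an additive term of order $N\rho+\sigma N^{3/2}\Lambda$.

## V. Construction of a Stranded Vehicle

We now show that the condition on $\rho$ in Theorem 2 is necessary up to a constant. The construction uses long alternating paths, as in Example 2, to combine many small errors into one large error. That error then decides the target of a single vehicle, almost regardless of how the vehicle moves.

Let $e(\theta)$ be the unit vector with bearing $\theta$ in a fixed plane. For a large integer $\ell$ and a small constant $\eta>0$, put
$$a=\eta\sigma\sqrt\ell,\qquad r=\sigma\ell^4,\qquad R\ge\sigma\ell^9,\qquad\alpha=90^\circ/\ell.$$
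Place one *free vehicle* at the origin. Place three *inner targets* at radius $a$ with bearings $0^\circ,120^\circ,240^\circ$. For each $\theta\in\{120^\circ,240^\circ\}$ add a *chain*, consisting of:

- *far vehicles* $v_0,\dots,v_\ell$, with $v_k$ at $R\,e(\theta+k\alpha)$;
- *ring targets* $t_0,\dots,t_{\ell-1}$ at radius $r$. The bearing of $t_k$ is $\theta+(k+\frac12)\alpha$, except that $t_0$ has bearing $\theta+\frac34\alpha$ and $t_{\ell-1}$ has bearing $\theta+(\ell-\frac34)\alpha$.

There are $2\ell+3$ vehicles and as many targets. Call a position of the fleet *admissible* if the free vehicle is within $a/5$ of the origin, and each far vehicle that started at $Re$ is at a point $se+w$ with $s\ge R/2$, $w\perp e$ and $|w|\le r$.

**Proposition 4.** For every $\gamma>0$ there is an $\eta>0$ such that the following holds for all large $\ell$, after a small rotation of one ring target. In every admissible position, the free vehicle is assigned to each inner target with probability at least $1/3-\gamma$.

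*Proof.* The distance from $se+w$ to a target $y$ is $s-\langle e,y\rangle+O(r^2/R)$. Row constants do not affect the optimum. We may therefore give this edge the weight $-\langle e,y\rangle$, with a total error of $O(\ell r^2/R)=O(\sigma)$ in any assignment.

*The chains.* Define the *surcharge* of an edge at a ring target as its weight minus the least weight at that target. The surcharge is zero on $(v_1,t_0)$, on $(v_{\ell-1},t_{\ell-1})$, and on $(v_k,t_k)$ and $(v_{k+1},t_k)$ for $1\le k\le\ell-2$. On $(v_0,t_0)$ and $(v_\ell,t_{\ell-1})$ it is
$$\kappa=r\big(\cos\tfrac\alpha4-\cos\tfrac{3\alpha}4\big)\asymp\sigma\ell^2.$$
Every other edge at a ring target has surcharge at least $(3-o(1))\kappa$.

The $\ell$ targets of a chain cannot all be served by $v_1,\dots,v_{\ell-1}$. Hence their total surcharge is $\kappa$ for exactly two matchings, namely $\{(v_k,t_k)\}$ and $\{(v_{k+1},t_k)\}$, and it is at least $2\kappa$ otherwise. These matchings are edge-disjoint. They leave $v_\ell$ and $v_0$ spare, respectively.

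In the chain with $\theta=240^\circ$, rotate $t_0$ until the matching that leaves $v_\ell$ spare is cheaper than the other by $z\sigma\sqrt{2\ell}$. Here $z$ is the $2/3$ quantile of the standard Gaussian. The cost difference changes at a rate of order $r/\ell$ per radian, so the required angle is $O(\ell^{-5/2})$. No weight changes by more than $O(\sigma\ell^{3/2})=o(\kappa)$.

With probability $1-o(1)$, all $|\xi_{ij}|\le\sqrt\ell$, and then the noise in any assignment is also $o(\kappa)$. The edges at the inner targets have weights $O(a)$. So, with probability $1-o(1)$, the optimum uses one of the two cheap matchings in each chain.

The difference between the noisy costs of these two matchings is Gaussian with variance $2\ell\sigma^2$, independently for the two chains. Its sign decides between them unless it is $O(a)$, an event of probability $O(\eta)$. Up to an error of $O(\eta)+o(1)$, the two spare vehicles therefore have the bearings and probabilities in Table I.

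*The inner targets.* The two spare vehicles and the free vehicle serve the inner targets. For the spare vehicles, the cheapest choice maximizes the sum of the cosines of the angles between their bearings and those of their targets.

**Table I. Assignment of the inner targets**

| Spare bearings | Probability | Targets taken | Best sum | Next best | Target left |
|---|---|---|---|---|---|
| $120^\circ,240^\circ$ | $1/6$ | $120^\circ,240^\circ$ | $2$ | $1/2$ | $0^\circ$ |
| $210^\circ,240^\circ$ | $1/6$ | $120^\circ,240^\circ$ | $1$ | $(\sqrt3-1)/2$ | $0^\circ$ |
| $120^\circ,330^\circ$ | $1/3$ | $120^\circ,0^\circ$ | $1+\sqrt3/2$ | $1$ | $240^\circ$ |
| $210^\circ,330^\circ$ | $1/3$ | $240^\circ,0^\circ$ | $\sqrt3$ | $\sqrt3/2$ | $120^\circ$ |

In each row the best choice wins by more than $0.6a$. The three weights of the free vehicle differ by at most $0.4a$. The errors on the fifteen edges involved are $o(a)$ with probability $1-o(1)$. Hence the free vehicle receives the target in the last column, and each target occurs there with total probability $1/3$. Choose $\eta$ small and then $\ell$ large. ∎

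Such an assignment pushes the free vehicle towards the origin. Let $\psi(x)$ be the mean distance from $x$ to the three inner targets. This function is strictly convex and has its minimum at the origin. By compactness and scaling, there is a constant $\gamma\in(0,1)$ such that $\langle\nabla\psi(x),x/|x|\rangle\ge7\gamma$ for $a/10\le|x|\le a/5$.

Apply Proposition 4 with this $\gamma$. The mean heading $\mathbb Eu$ of the free vehicle is then within $6\gamma$ of $-\nabla\psi(x)$, so
$$\big\langle\mathbb Eu,\ x/|x|\big\rangle\le-\gamma\qquad\text{for }a/10\le|x|\le a/5.\tag{12}$$

**Theorem 3.** There are constants $c>0$ and $N_0$ with the following property. Suppose that (1) holds, $N\ge N_0$, $D\ge\sigma N^9$ and $\rho\le c\sigma\sqrt N$. Then there is a planar configuration of diameter at most $D$ for which
$$\mathbb EL\ge\mathrm{OPT}+D/5.$$

*Proof.* Use the construction with $\ell=\lfloor(N-3)/2\rfloor$ and $R=D/2$. If $N$ is even, add a vehicle and a target at $\frac R2e(60^\circ)$; they retire at once. Choose $c$ so that $\rho\le a/2$, and let $K=\lfloor R/(2h)\rfloor$.

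A far vehicle stays in the convex hull of its starting point and the disc of radius $r$, and it travels at most $R/2$ in $K$ steps. During these steps, the position is therefore admissible and nothing else retires for as long as the free vehicle stays within $a/5$ of the origin.

Let $Y_k$ be the distance of the free vehicle from the origin. Its increments are at most $h$ in absolute value. When $a/10\le Y_k\le a/5$, inequality (12) bounds their conditional mean by
$$-\gamma h+5h^2/a\le-\gamma h/2.$$
Put $\beta=\gamma/(4h)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the process $e^{\beta Y_k}$ does not increase in conditional mean in this range. When $Y_k<a/10$, its next value is at most $e^{\beta(a/10+h)}$. Stopping at the first exit and applying Markov's inequality gives
$$\mathbb P\Big(\max_{k\le K}Y_k>a/5\Big)\le2(K+1)e^{-\gamma a/(40h)}.$$
This tends to zero as $N\to\infty$, because $K+1\le e^\Lambda$ and $a/h\ge\eta\sqrt\ell\,N^2\Lambda$.

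Thus the free vehicle travels at least $D/4-h$ with probability $1-o(1)$. If $L$ is finite, each far vehicle travels at least $R-r-\rho$. On the other hand, $\mathrm{OPT}\le(2\ell+2)(R+r)+a$. Hence
$$\mathbb EL-\mathrm{OPT}\ge(1-o(1))D/4-O(\ell r)\ge D/5$$
for large $N$. ∎

## VI. Guidance Without Retirement

The guidance problem in [1] has no retirement rule. We now show that the same scale governs the version in which all $N$ vehicles and targets remain in the assignment.

Whenever vehicle $i$ is not on a target, its mean heading is
$$\sum_j\mathbb E[\widehat\pi_{ij}]\,u_{ij}=-\nabla_{x_i}F(x).$$
The averaged motion is thus steepest descent on $F$, which motivates the following definition.

**Definition 2.** A *rest configuration* is a local minimum of $x\mapsto F(x)$. A vehicle is *deadlocked at distance $\rho$* if, in a rest configuration, its distance from every target is at least $\rho>0$.

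**Theorem 4.** No vehicle can be deadlocked at a distance greater than $2(d-1)\sigma\sqrt N$. Conversely, for all large $N\equiv1\pmod6$, there is a planar set of targets for which a vehicle can be deadlocked at distance $c\sigma\sqrt N$.

*Proof.* Suppose that vehicle $i$ is deadlocked at distance $\rho$. Then $F$ is smooth in $x_i$ near the rest configuration. Its gradient in $x_i$ vanishes, and its Laplacian in $x_i$ is nonnegative.

Let $U$ be the linear map $\Pi\mapsto\sum_j\pi_{ij}u_{ij}$. The heading $U\widehat\Pi$ is a unit vector with mean zero, so its covariance has trace one. The chain rule and Theorem 1 give
$$0\le\operatorname{tr}\nabla^2_{x_i}F=\sum_j\mathbb E[\widehat\pi_{ij}]\frac{d-1}{w_{ij}}-\operatorname{tr}(UHU^\top)\le\frac{d-1}\rho-\frac1{2\sigma\sqrt N}.$$
This proves the first statement.

For the converse, we modify the construction of Section V so that the far vehicles are held in place. Replace the far vehicle at each point $Re$ by a *group* of three vehicles at that point, and add targets at $Re$ and $2Re$. Now $N=6\ell+7$.

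Fix $\ell$ and let $R\to\infty$. After division by $R$, the old targets and the free vehicle tend to the origin. Each new target is strictly closest to its own group, and all groups are equally far from the origin. In every optimum of this limit, each group therefore serves its two new targets and one old target. The same holds for the noisy optimum with probability tending to one.

Each group then acts as a single far vehicle. Its error on an old target $j$ is $\sigma\zeta_j$, where $\zeta_j$ is the least, over the six ways of matching the group to its three targets, of the sum of the three corresponding Gaussians. Different groups are independent, and $|\zeta_j|\le3\max|\xi_{ij}|$. The difference of two entries $\zeta_j$ of one group has a fixed symmetric law with finite variance $\nu^2>0$.

By the central limit theorem, the noise in the cost difference of the two matchings of a chain is asymptotically Gaussian with variance $\nu^2\sigma^2\ell$. The proof of Proposition 4 therefore applies with $\nu\sqrt\ell$ in place of $\sqrt{2\ell}$. We use it with $\gamma/2$ in place of $\gamma$, fixing first $\eta$, then $\ell$, and then a large $R$.

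Let $\mathcal B$ be the compact set of positions in which the free vehicle is within $a/5$ of the origin and every other vehicle is within $\varepsilon$ of its point $Re$. For small $\varepsilon$, continuity shows that (12) holds on $\mathcal B$.

When $\varepsilon=0$, the three vehicles of a group are interchangeable. For large $R$ and small $\varepsilon$, each of them is therefore assigned to $Re$, to $2Re$, and to an old target with probabilities arbitrarily close to $1/3$. The last two headings are arbitrarily close to $e$ and $-e$, so they nearly cancel. Hence a vehicle at distance $\varepsilon$ from $Re$ has a mean heading with a strictly positive component towards $Re$.

At every boundary point of $\mathcal B$, some vehicle can thus move inwards and lower $F$. The minimum of $F$ on $\mathcal B$ is attained in the interior and is a rest configuration. In it, the free vehicle is at least $4a/5\ge c\sigma\sqrt N$ from every target. ∎

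## VII. Concluding Remarks

This paper has analyzed repeated solution of the LAP from noisy distances as a closed loop. The relevant measure of the noise is $\sigma\sqrt N$, the error accumulated along an alternating path through the whole fleet. When the service radius exceeds a constant multiple of this quantity, the unmodified policy loses at most a logarithmic distance, without filters, switching penalties or a stopping test. When the radius is below a smaller multiple, the loss can be linear in the diameter, and a remedy for churning is needed. Without retirement, the same quantity is the largest possible deadlock distance, up to a constant.

Several questions remain open. We do not know the best power of $N$ in the additive term of Theorem 2. For $\sigma\ll\rho\ll\sigma\sqrt N$, Theorem 3 strands one vehicle while the others make progress, and we do not know whether an entire active fleet can be held in that range. The proofs also assume frequent reassignment and independent Gaussian errors. Extensions to bounded random errors, and to errors that are correlated in time, would be useful in applications.
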